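# Kissing Numbers Govern the Error Bounds of Graph Filtered Late Fusion Multi-view Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph filter enhanced multiple linear K-means (GMLKM) smooths its base partitions over nearest neighbor graphs before clustering them. The filter is meant to raise the principal eigenvalue proportion and so tighten a generalization bound. That bound concerns independent features, whereas the filter is built from the sample itself. We ask how well the filtered algorithm generalizes. For $n$ samples and base partitions of dimension $d$, we prove that its worst-case generalization gap is $\sqrt{\min(\tau_d,n)/n}$, up to a factor polynomial in $d$ and the number of clusters. Here $\tau_d=2^{\Theta(d)}$ is the strict kissing number. No rule for choosing the centers can guarantee small excess error from fewer than $\tau_d$ samples, even when the eigenvalue proportion is arbitrarily close to one. The cause is the symmetric degree normalization. For the normalizations $\mathbf D^{\alpha-1}\mathbf A\mathbf D^{-\alpha}$ with $0\le\alpha\le1/2$, the rate is $\sqrt{\min(\tau_d,n)^{(4\alpha-1)_+}/n}$. The exponential dependence on $d$ therefore disappears exactly when $\alpha\le1/4$.

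## 1 Introduction

Late fusion multi-view clustering summarizes each view by a base partition and then merges these summaries into one clustering (Wang et al. 2019; Liu et al. 2021). The fusion step is cheap, but it inherits whatever noise the summaries contain.

Du et al. (2025) address this noise in two steps. They first state an error bound for multiple kernel K-means that improves with the principal eigenvalue proportion (PEP). They then propose GMLKM, which applies a learned mixture of low-pass graph filters in order to raise the PEP. They leave the theoretical effect of the filter to future work.

The bound does not cover the algorithm. After filtering, the feature of each sample depends on the other samples, and its norm depends on its degree in the graph. This raises the question that we study: *what is the generalization error of GMLKM itself, and does the PEP control it?*

The controlling quantity turns out to be a moment of the degree distribution. Our contributions are as follows.

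- We bound the generalization gap of GMLKM by the mean squared degree of its graphs, uniformly over centers, view weights and filter weights (Theorem 1). No density or manifold assumption is needed.
- We determine the worst-case gap up to a factor polynomial in the dimension and the number of clusters. This is done for every normalization between the random walk and the symmetric one, and it reveals a transition at $\alpha=1/4$ (Theorem 2).
- For the symmetric filter, we show that every learning rule needs exponentially many samples, even when the PEP is nearly one and the training objective is nearly zero (Theorem 3).

## 2 Related Work

### 2.1 Error Bounds for K-means and Graph Filters

The excess error of K-means on independent bounded features was studied by Bartlett, Linder, and Lugosi (1998) and by Biau, Devroye, and Lugosi (2008). Cao (2026) determines its minimax order in every dimension, and Liang et al. (2023) treat learned kernel weights. In that setting the error tends to zero uniformly in the dimension. We show that one application of a symmetric graph filter removes this property.

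Filters on sample-built graphs have been analyzed through their convergence to operators on a fixed manifold (Wang, Cerviño, and Ribeiro 2024; Johnson et al. 2024). That approach needs growing neighborhoods, whereas GMLKM uses five neighbors.

### 2.2 Hubs and Deleted Estimates

In high dimension, neighbor graphs can contain hubs, which are points of very large degree (Radovanović, Nanopoulos, and Ivanović 2010). The bound on their degree by the kissing number is classical (Miller et al. 1997).

The GMLKM objective is a deleted, or leave-one-out, estimate. For nearest neighbor classifiers, constants exponential in the dimension occur in tail bounds for such estimates (Devroye and Wagner 1979; Celisse and Mary-Huard 2018). The mean squared error, however, is free of the dimension (Rogers and Wagner 1978). For GMLKM we show that the exponential constant is necessary even in expectation, and we find its exponent.

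Two ideas in our proofs have close precedents. Bax, Weng, and Tian (2019) validate neighbor rules by adding successive corrections to averaged hold-out estimates, and our upper bound uses a decomposition of that kind. Maurer (2022) uses a sphere with a rare central point to show that the missing mass need not concentrate, and our lower bounds use similar stars. Both works concern bounded losses.

## 3 Notations and Preliminaries

A sample is a tuple $\mathbf x=(\mathbf x^1,\dots,\mathbf x^m)$, where $\mathbf x^p$ is its row in the $p$-th base partition, scaled to lie in the unit ball of $\mathbb R^d$. The training set $\mathbb S=\{\mathbf x_i\}_{i=1}^n$ is drawn i.i.d. from $\mathbb P$. As in the analysis of Du et al. (2025), the maps that produce these features are regarded as fixed. Sets of samples are indexed, so two samples may share a location.

The $1$-PEP of view $p$ is the largest eigenvalue of $\mathbb E[\mathbf x^p\mathbf x^{pT}]$ divided by its trace (Liu et al. 2017). It is a lower bound on every higher-order PEP.

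**Definition 1.** The strict kissing number $\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ whose pairwise distances exceed $1$. We put $\Delta=\min(\tau_d,n)$.

Classical estimates give $2\le\tau_d\le3^d$ and $2^{(0.2075-o(1))d}\le\tau_d\le2^{(0.402+o(1))d}$ (Conway and Sloane 1999).

We fix the number of views $m$, the neighborhood size $\kappa\ge3$, the filter order $\bar o\ge1$ and the normalization $\alpha\in[0,1/2]$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on these four parameters. We assume that $n$ exceeds such a constant.

We use one standard maximal inequality. Let $z,z_1,\dots,z_s$ be i.i.d. and independent of $T$. Let $f$ range over a subset of the ball of radius $3$ in a $V$-dimensional normed space. If $g_f(z;T)$ is $\lambda$-Lipschitz in $f$ and $\mathbb E\sup_f g_f(z;T)^2\le\sigma^2$, then

$$
\mathbb E\sup_f\Big|\frac1s\sum_{i=1}^s g_f(z_i;T)-\mathbb E_zg_f(z;T)\Big|\le C\sigma\sqrt{\frac{V\log(2+\lambda/\sigma)}{s}}.\tag{1}
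$$

Indeed, symmetrization and Dudley's inequality (van der Vaart and Wellner 1996) bound the left side by
$$Cs^{-1/2}\,\mathbb E\int_0^{\hat\sigma}\sqrt{V\log(2+6\lambda/\epsilon)}\,d\epsilon,\qquad \hat\sigma^2=\frac1s\sum_i\sup_fg_f(z_i;T)^2 .$$
The integral is increasing and concave in $\hat\sigma$, so Jensen's inequality gives (1).

## 4 Graph Filtered Multiple Linear K-means

Fix a view and a finite set $U$ of samples. Let $\delta_{uv}$ be the squared distance in that view, and let $\delta_{(l)}(u)$ be the $l$-th smallest value of $\delta_{uv}$ over $v\ne u$. GMLKM uses the affinities of Nie, Wang, and Huang (2014):

$$
S_{uv}=\frac{(\delta_{(\kappa+1)}(u)-\delta_{uv})_+}{\sum_{l\le\kappa}(\delta_{(\kappa+1)}(u)-\delta_{(l)}(u))}\quad(v\ne u),\qquad S_{uu}=0 .
$$

If the denominator vanishes, we let row $u$ be a self-loop of weight one. Following Nie et al., we symmetrize by $\mathbf A=(\mathbf S+\mathbf S^T)/2$. With degrees $D_u=\sum_vA_{uv}$, the filter is

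$$
\mathbf G=\frac1{\bar o}\sum_{o=1}^{\bar o}\Big(\frac{\mathbf I+\mathbf D^{\alpha-1}\mathbf A\mathbf D^{-\alpha}}2\Big)^o .
$$

Up to the factor $1/\bar o$, the filter of Du et al. is the case $\alpha=1/2$, $\kappa=5$, $\bar o\le3$. The case $\alpha=0$ is the random walk normalization.

Put $t_u=2D_u$, $\mathbf W=\mathbf D^{-1}\mathbf A$ and $\mathbf Q=(\mathbf I+\mathbf W)/2$. Let $(Y_l)$ be the walk from $u$ with transition matrix $\mathbf Q$, and let $o$ be uniform on $\{1,\dots,\bar o\}$. Every vector-valued signal $h$ satisfies

$$
(\mathbf Gh)_u=t_u^\alpha\,\mathbb E\big[t_{Y_o}^{-\alpha}h_{Y_o}\big].\tag{2}
$$

**Lemma 1.** Let $\kappa+3\le|U|\le n+1$ and $N=(4\kappa\Delta)^{\bar o+2}$.

(a) We have $1\le t_u\le2\kappa\Delta$, and the average of $t_u$ over $U$ is $2$.

(b) For each $z\in U$, at most $N$ samples lie within $\bar o+1$ edges of $z$ in $\mathbf A$.

(c) For each $z\in U$, there are at most $N$ other samples whose individual deletion changes row $z$ of $\mathbf G$.

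*Proof.* Fix $v$ and $j\ge1$. List the samples $u\ne v$ with $\delta_{uv}<\delta_{(j+1)}(u)$ in order of increasing distance from $v$. Say that an earlier $u'$ conflicts with $u$ if $\delta_{uu'}\le\delta_{uv}$. Each $u$ has at most $j-1$ such conflicts, so greedy coloring splits the list into $j$ conflict-free classes. Within a class, $\delta_{uu'}>\max(\delta_{uv},\delta_{u'v})$, so the angle at $v$ exceeds $60^\circ$. The list therefore has at most $j\tau_d$ members.

Since $t_u=1+\sum_vS_{vu}$ and $\mathbf S$ is stochastic, the case $j=\kappa$ gives (a).

Now join $u$ and $v$ in an auxiliary graph whenever $\delta_{uv}<\delta_{(\kappa+2)}(u)$. This graph contains the non-loop edges of $\mathbf A$. By the case $j=\kappa+1$, its degrees are at most $(\kappa+1)(\Delta+1)\le2\kappa\Delta$. Its balls of radius $\bar o+2$ thus have at most $N$ members, which proves (b).

Deleting $v$ changes only the rows of $\mathbf S$ at $v$ and at its auxiliary neighbors. Before and after the deletion, each such row is supported within auxiliary distance one of its index. Hence the changed rows of $\mathbf A$ lie within auxiliary distance two of $v$. By (2), row $z$ of $\mathbf G$ is determined by the rows of $\mathbf A$ within $\bar o$ edges of $z$. This proves (c). ∎

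Let $\mathbf G_i$ be the filter of view $i$. For $\boldsymbol\gamma$ and $\boldsymbol\mu$ in the simplex, the fused feature of $u\in U$ is

$$
\Phi(u;U)=\sum_{i=1}^m\mu_i(\mathbf G_ih)_u,\qquad h_v=(\gamma_1\mathbf x_v^1,\dots,\gamma_m\mathbf x_v^m).
$$

Put $\rho=(2\kappa\Delta)^\alpha$. Since $\|h_v\|\le1$, Eq. (2) and Lemma 1 show that the fused features have norm at most $\rho$ and average norm at most $2$. We therefore use the class

$$
\mathcal F=\{f=(\boldsymbol\gamma,\boldsymbol\mu,\mathbf c_1,\dots,\mathbf c_k):\ \|\mathbf c_1\|\le2,\ \max_j\|\mathbf c_j\|\le\rho\}.
$$

After relabeling, it contains the cluster means of every partition, and hence every output of GMLKM.

**Definition 2.** Let $\ell_f(z;T)=\min_j\|\Phi(z;T\cup\{z\})-\mathbf c_j\|^2$. The empirical and generalization errors are

$$
\hat R(f)=\frac1n\sum_{i=1}^n\ell_f(\mathbf x_i;\mathbb S\setminus\{\mathbf x_i\}),\qquad R(f)=\mathbb E_{z\sim\mathbb P}\,\ell_f(z;\mathbb S).
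$$

The generalization gap is $\operatorname{Gap}(\mathbb P)=\mathbb E\sup_{f\in\mathcal F}|R(f)-\hat R(f)|$.

Minimizing $\hat R$ is the GMLKM problem, written with centers in place of an indicator matrix. Du et al. do not specify how to filter an unseen sample. Definition 2 treats it exactly like a training sample: it is inserted into the graphs and its filtered row is read off.

## 5 Generalization Error Analysis of GMLKM

**Definition 3.** Let $t(z;T)$ be the largest value of $t_z$ among the $m$ graphs on $T\cup\{z\}$. With $z$ and the members of $T$ i.i.d. from $\mathbb P$, the degree moment is

$$
M=\max_{n/2\le|T|\le n}\mathbb E\,t(z;T)^{4\alpha}.
$$

For $\alpha=1/2$ this is a mean squared degree. Exchangeability and Lemma 1(a) give $\mathbb E\,t(z;T)\le2m$, and hence

$$
1\le M\le2m(2\kappa\Delta)^{(4\alpha-1)_+}.\tag{3}
$$

We first study how a feature moves when samples are deleted. Deletion both destroys and creates edges, and it can turn an ordinary sample into a hub. We separate the two effects. Destroyed edges are controlled by conditioning on the larger set. Created edges are controlled by conditioning on the smaller set, from which they are destroyed by insertion.

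Fix a view and $z\in U'\subset U$. Primes denote objects built on $U'$, extended by zero. Define

$$
r_v=\frac{\sum_w(A_{vw}-A'_{vw})_+}{D_v}\ \ (v\in U),\qquad r'_v=\frac{\sum_w(A'_{vw}-A_{vw})_+}{D'_v}\ \ (v\in U'),
$$

$$
X=\sum_{l=0}^{\bar o}\sum_{v\in U}(\mathbf Q^l)_{zv}\,r_v,\qquad X'=\sum_{l=0}^{\bar o}\sum_{v\in U'}(\mathbf Q'^{\,l})_{zv}\,r'_v .
$$

**Lemma 2.** If $\|h_v\|\le1$ for all $v$, then

$$
\|(\mathbf Gh)_z-(\mathbf G'h)_z\|\le4\max(t_z,t'_z)^\alpha(X+X').
$$

*Proof.* For $v\in U'$,
$$\sum_w\min(A_{vw},A'_{vw})=D_v(1-r_v)=D'_v(1-r'_v).$$
Dividing by $\max(D_v,D'_v)$ gives

$$
\sum_w\min(W_{vw},W'_{vw})\ge1-r_v-r'_v,\qquad\frac{\min(t_v,t'_v)}{\max(t_v,t'_v)}\ge1-r_v-r'_v.\tag{4}
$$

Since $t_v,t'_v\ge1$ and $\alpha\le1$, the second inequality yields

$$
|t_v^{-\alpha}-t_v'^{-\alpha}|\le r_v+r'_v,\qquad|t_v^{\alpha}-t_v'^{\alpha}|\le\max(t_v,t'_v)^\alpha(r_v+r'_v).\tag{5}
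$$

Couple the two walks from $z$ maximally at each step until they separate. The probability that they are still together and at $v$ at time $l$ is at most both $(\mathbf Q^l)_{zv}$ and $(\mathbf Q'^{\,l})_{zv}$. By (4), they separate by time $\bar o$ with probability at most $X+X'$.

The two expectations in (2) therefore differ by at most $3(X+X')$. Separated walks contribute at most $2(X+X')$, and the others contribute at most $X+X'$ by (5). Each expectation has norm at most one, so applying (5) to the prefactors completes the proof. ∎

**Lemma 3.** Let $z$ and the members of $T$ be i.i.d., with $|T|\le n$. Let $B$ be a uniformly random subset of $T$ of size $s$, where $|T|-s\ge n/2$. Then

$$
\omega:=\sup_{f\in\mathcal F}|\ell_f(z;T)-\ell_f(z;T\setminus B)|\quad\text{satisfies}\quad\mathbb E\,\omega^2\le C\,\frac sn\,M\log\Delta .
$$

*Proof.* Put $U=T\cup\{z\}$, $U'=U\setminus B$, $t=t(z;T)$ and $t'=t(z;T\setminus B)$. Let $X$ and $X'$ now denote sums over the views. Since $\|\mathbf c_1\|\le2$, the losses at two features $\Phi,\Phi'$ differ by at most $(\|\Phi\|+\|\Phi'\|+4)\|\Phi-\Phi'\|$. Eq. (2) and Lemma 2 give

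$$
\omega^2\le C\max(t,t')^{4\alpha}\min(1,X+X')\le C\big(t^{4\alpha}X+t'^{4\alpha}X'\big).\tag{6}
$$

The second inequality is immediate when $t$ and $t'$ are within a factor of two. If $t'>2t$, the view attaining $t'$ has $r'_z\ge1/2$, so $X'\ge1/2$. The case $t>2t'$ is symmetric.

*The first term.* Condition on $U$. Row $v$ of $\mathbf S$ is unchanged if $B$ avoids $v$ and a fixed choice of its $\kappa+1$ nearest neighbors. Each entry of $\mathbf A$ therefore changes with probability at most $4(\kappa+2)s/n$. Since $(A_{vw}-A'_{vw})_+\le A_{vw}$, the same number bounds $\mathbb E[r_v\mid U]$. Hence $\mathbb E[t^{4\alpha}X]\le CMs/n$.

*The second term.* Condition on $U'$, so that $B$ consists of $s$ fresh samples. In each view, let $\pi_v$ be the probability that a fresh sample is strictly closer to $v$ than the $(\kappa+1)$-th neighbor of $v$ in $U'$. Row $v$ of $\mathbf S'$ changes with probability at most $s\pi_v$, so

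$$
\mathbb E[r'_v\mid U']\le s\sum_wW'_{vw}(\pi_v+\pi_w).
$$

Thus $\mathbb E[X'\mid U']\le Cs\Pi$, where $\Pi$ is the largest $\pi_v$ over all views and all $v$ within $\bar o+1$ edges of $z$ in that view.

Given $z$, consider the smallest closed ball around it of mass at least $y/n$. If $\pi_z>y/n$, this ball contains at most $\kappa$ of the other samples, of which there are at least $n/2$. Markov's inequality applied to $2^{-\text{count}}$ gives
$$\Pr(\pi_z>y/n)\le2^\kappa e^{-y/4}.$$
Graph distance is symmetric and the samples are exchangeable. By Lemma 1(b), the expected number of $v$ near $z$ with $\pi_v>y/n$ is therefore at most $N\Pr(\pi_z>y/n)$ in each view. It follows that $\Pr(n\Pi>y)\le mN2^\kappa e^{-y/4}$. For any $y_0>0$,

$$
\mathbb E[t'^{4\alpha}n\Pi]\le y_0M+(2\kappa\Delta)^2\cdot4mN2^\kappa e^{-y_0/4}.
$$

Taking $y_0=C\log\Delta$ gives $\mathbb E[t'^{4\alpha}X']\le C(s/n)M\log\Delta$. Substituting both estimates in (6) proves the lemma. ∎

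### 5.1 Generalization Bounds with the Degree Moment

**Theorem 1.** For every distribution $\mathbb P$,

$$
\operatorname{Gap}(\mathbb P)\le C\log^2\!\Delta\,\sqrt{\frac{kd\,M}{n}} .
$$

*Proof.* Equip the parameters with the norm $\|\boldsymbol\gamma\|_1+\|\boldsymbol\mu\|_1+\max_j\|\mathbf c_j\|/\rho$. Then $\mathcal F$ lies in the ball of radius $3$ in dimension $V=kmd+2m$, and $\ell_f$ is $4\rho^2$-Lipschitz in $f$.

For a uniformly random subset $I\subset\mathbb S$ of size $s$, define the averaged hold-out deviation

$$
Z_s(f)=\mathbb E_I\Big[\frac1s\sum_{u\in I}\ell_f(u;\mathbb S\setminus I)-\mathbb E_z\ell_f(z;\mathbb S\setminus I)\Big].
$$

Lemma 3 with $T=\mathbb S$ and $s=1$ gives

$$
\mathbb E\sup_f|\hat R(f)-R(f)-Z_1(f)|\le C\sqrt{M\log\Delta/n}.\tag{7}
$$

Let $s_*$ be the power of two in $(n/4,n/2]$. Since $\ell_f(z;T)\le9\,t(z;T)^{2\alpha}$, Jensen's inequality over $I$ and (1) give

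$$
\mathbb E\sup_f|Z_{s_*}(f)|\le C\sqrt{VM\log\Delta/n}.\tag{8}
$$

Now let $s<s_*$ be a power of two. For $|T|=n-s$ and a uniformly random $B\subset T$ of size $s$, put

$$
g_f(z;T)=\mathbb E_B\big[\ell_f(z;T)-\ell_f(z;T\setminus B)\big].
$$

With $T=\mathbb S\setminus I$, the set $I\cup B$ is a uniform subset of size $2s$. Given this set, a uniform member of $I$ is uniform in it. Therefore

$$
Z_s(f)-Z_{2s}(f)=\mathbb E_I\Big[\frac1s\sum_{u\in I}g_f(u;\mathbb S\setminus I)-\mathbb E_zg_f(z;\mathbb S\setminus I)\Big].
$$

Fix $z$ and $T$, and delete the members of $B$ one at a time. By Lemma 1(c), the probability that row $z$ of some filter changes is at most $p_s=\min(1,2mNs/n)$. Hence $g_f$ is $\lambda_s$-Lipschitz in $f$ with $\lambda_s=8\rho^2p_s$. Cauchy–Schwarz over $B$ and Lemma 3 give

$$
\mathbb E\sup_fg_f^2\le p_s\,\mathbb E\,\omega^2\le Cp_s\frac snM\log\Delta=:\sigma_s^2 .
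$$

Since $\lambda_s/\sigma_s\le C\rho^2\sqrt N$, the logarithm in (1) is at most $C\log\Delta$. Thus

$$
\mathbb E\sup_f|Z_s(f)-Z_{2s}(f)|\le C\sqrt{p_s}\,\log\Delta\,\sqrt{VM/n}.
$$

The sum of $\sqrt{p_s}$ over the powers of two below $n$ is at most $C\log N\le C\log\Delta$. Summing over $s$ and adding (7) and (8) completes the proof. ∎

### 5.2 Matching Bounds with the Kissing Number

**Theorem 2.** For all $d,k\ge1$,

$$
c\sqrt{\frac{\Delta^{(4\alpha-1)_+}}n}\ \le\ \sup_{\mathbb P}\operatorname{Gap}(\mathbb P)\ \le\ C\sqrt{kd}\,\log^2\!\Delta\,\sqrt{\frac{\Delta^{(4\alpha-1)_+}}n}.
$$

For every $\eta>0$, the lower bound holds for one fixed $f$ and a distribution whose $1$-PEP is at least $1-\eta$ in every view.

The lower bound uses the following configuration. Take $\tau_d$ unit vectors as in Definition 1. Choose a unit vector $\mathbf e$ that has positive inner product with at least half of them, and keep
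$$J=\min(\lceil\tau_d/2\rceil,\lfloor n/4\rfloor)\ge c\Delta$$
of those vectors.

A *star* consists of these $J$ *leaf sites* and a *core* of sites $y\varepsilon\mathbf e$ with $0\le y\le1$. The core sites $y=1$ and $y=0$ are the *front* and the *back*. A core sample with $y>0$ is a *hub*, and its *share* $w$ is its value of $y$ divided by the sum over all core samples. A sample that is alone at a leaf site is a *lone leaf*.

**Lemma 4.** Suppose that a star holds $L\ge1$ lone leaves and $\kappa+1$ or $\kappa+2$ core samples. Suppose that between one and three of the core samples are hubs, each with share at least $1/4$. As $\varepsilon\to0$, the vector $\mathbf G\mathbf 1$ converges to $a$, where

$$
a_u=\begin{cases}\frac12(wL)^\alpha+O(1)&\text{at a hub of share }w,\\ \frac12+O(L^{-\alpha})&\text{at a lone leaf},\\ 1&\text{at any other leaf sample},\\ O(1)&\text{at the back}.\end{cases}
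$$

*Proof.* The squared distance from a leaf site $\mathbf v$ to a core site is $1-2\varepsilon y\langle\mathbf v,\mathbf e\rangle+\varepsilon^2y^2$. For small $\varepsilon$ it is at most $1$, with equality only at the back. Distances between leaf sites exceed $1$. A lone leaf thus has $\delta_{(\kappa+1)}=1$, and its affinities converge to the shares of the hubs.

Core rows are supported in the core. They are independent of $\varepsilon$ if the core has $\kappa+2$ samples, and they converge to uniform weights otherwise. Samples that share a leaf site form, in the limit, a separate regular graph, on which $\mathbf G\mathbf 1=\mathbf 1$.

The filter is continuous in $\mathbf S$. In the limiting graph, $t_u=1$ at lone leaves, $t_u=wL+O(1)$ at hubs and $t_u=O(1)$ at the back. Under $\mathbf W$, a lone leaf moves to a hub, and a hub moves to a lone leaf with probability $1-O(1/L)$.

Start the walk $\mathbf Q$ at a hub or a lone leaf. At each time $1\le o\le\bar o$, it is at a lone leaf with probability $1/2+O(1/L)$ and at the back with probability $O(1/L)$. The expectation in (2) is therefore $1/2+O(L^{-\alpha})$, which gives the first two cases. The last case follows from $0\le a_u\le t_u^\alpha$. ∎

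To turn a finite configuration into data, we map each site $\mathbf v$ to $\mathbf e/2+\zeta\mathbf v$ and use this point in all $m$ views. This does not change the affinities. As $\zeta\to0$, the $1$-PEP tends to one and the filtered row of $u$ tends to $(\mathbf G\mathbf 1)_u\,\mathbf e/2$. Only finitely many sample configurations are possible, and their probabilities do not depend on $\varepsilon$ or $\zeta$. We may therefore compute in the limit and then fix both parameters small enough.

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and (3).

First let $\mathbb P$ be uniform on $\{\mathbf 0,\mathbf e\}$, with identical views. Put all weight on the first view and all centers at zero. Outside an event of exponentially small probability, $\mathbf G=\mathbf I$ and $n\hat R$ is the number of samples at $\mathbf e$, while $R=1/2$. This gives the lower bound $c/\sqrt n$. It remains to treat $\alpha>1/4$ with $J$ larger than a constant.

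*Construction.* Let $b=\lfloor n/(J+2)\rfloor-2\ge cn/J$. Place stars at $10j\mathbf e$ for $j=0,\dots,b+1$. Give mass $1/n$ to every front, back and leaf site, and put the remaining mass at $10(b+2)\mathbf e$. Let $f$ put all weight on the first view and all centers at $(\mathbf e/4,\mathbf 0,\dots,\mathbf 0)$. In the setting of Lemma 4, the limiting loss of $u$ is $(2a_u-1)^2/16$.

Call star $j\in\{1,\dots,b\}$ *good* if all of the following hold:

- its core holds $\kappa+1$ samples, of which $q_j\in\{1,2\}$ are at the front;
- it has $L_j\ge J/6$ lone leaves;
- the backs of stars $j-1$ and $j+1$ hold exactly $\kappa+2$ samples each.

Four sites of mass $1/n$ have prescribed bounded counts with probability at least $c$. Given these counts, each leaf site is singly occupied with probability at least $1/3$. Since $L_j\le J$, we then have $L_j\ge J/6$ with probability at least $1/6$. Each star is therefore good with probability at least $c$.

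*Independence.* Every sample outside a good star has $\kappa+1$ neighbors strictly closer than that star, namely in the adjacent star on its side. Every sample inside has its $\kappa+1$ nearest neighbors inside. Both facts persist when a test sample is inserted. Hence $q_j$ affects only the features within star $j$.

Switching $q_j$ between $1$ and $2$ does not change which stars are good. Condition on the set of good stars and on all counts outside their cores. The $q_j$ are then independent, with probabilities proportional to $\binom{\kappa+1}{q_j}$, and

$$
R(f)-\hat R(f)=\xi_0+\sum_{j\text{ good}}\xi_j\,\mathbb 1\{q_j=1\}\tag{9}
$$

for conditionally deterministic numbers $\xi_j$.

*One increment.* Consider a good star with front count $q$ and $L$ lone leaves. Its $q$ training hubs have share $1/q$, while a test sample at the front has share $1/(q+1)$. Lone leaves, whether training or test, contribute $O(JL^{-2\alpha})$ in total to $n(R-\hat R)$. The other leaf samples contribute an amount independent of $q$.

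By Lemma 4, the contribution of the star to $16n(R-\hat R)$ is thus, up to a term independent of $q$,

$$
L^{2\alpha}\big[(q+1)^{-2\alpha}-q^{1-2\alpha}\big]+O\big(L^\alpha+L^{1-2\alpha}\big).
$$

The bracket at $q=1$ exceeds the bracket at $q=2$ by $(4^{-\alpha}-9^{-\alpha})+(2^{1-2\alpha}-1)>0$. Since $\alpha>1/4$, the error term is $o(L^{2\alpha})$. Therefore $\xi_j\ge cJ^{2\alpha}/n$.

*Summation.* Let $(q'_j)$ be a conditionally independent copy of $(q_j)$, and let $K$ count the good stars with $q_j\ne q'_j$. Then $K\le b$ and $\mathbb EK\ge cb$, so $\mathbb E\sqrt K\ge c\sqrt b$. Subtracting the two copies of (9) and applying Khintchine's inequality gives

$$
\mathbb E|R(f)-\hat R(f)|\ge c\,\frac{J^{2\alpha}}n\,\mathbb E\sqrt K\ge c\sqrt{\frac{J^{4\alpha-1}}n}.\qquad∎
$$

**Remark 1.** The exponent has a simple reading. A graph can hold about $n/\Delta$ hubs, each with loss about $\Delta^{2\alpha}$. Their fluctuation $\Delta^{2\alpha}\sqrt{n/\Delta}$ overtakes the usual $\sqrt n$ when $\alpha>1/4$. The hard data form one arbitrarily tight cluster. The affinities ignore scale, so they respond to noise that the PEP cannot see.

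### 5.3 Lower Bounds for Arbitrary Learning Rules

A large uniform gap could in principle be avoided by a better choice of centers. The next theorem shows that the exponential sample size is needed by every rule. Its constants may also depend on $k$.

**Theorem 3.** Let $\alpha=1/2$, $k\ge4$, $\Delta\ge C$ and $\eta>0$. For every possibly randomized rule $\mathbb S\mapsto\hat f$, there is a distribution with $1$-PEP at least $1-\eta$ in every view such that, with probability at least $c$,

$$
\min_{f\in\mathcal F}\hat R(f)\le\eta\qquad\text{and}\qquad R(\hat f)-\inf_{f\in\mathcal F}R(f)\ge c\,\frac{\min(\tau_d,n)}n .
$$

*Proof.* For $l=1,\dots,2k$, put $w_l=(\frac12+\frac l{10k})^2$ and $y_l=w_l/(1-w_l)<1$. The distribution $\mathbb P_l$ uses one star. It gives mass $1/n$ to the front, the back, each leaf site and a *hidden* core site $y_l$. The remaining mass lies at $10\mathbf e$.

Let $E$ be the event that the front holds one sample, the back holds $\kappa$, the hidden site is empty, there are $L\ge J/6$ lone leaves, and $10\mathbf e$ holds at least $\kappa+2$ samples. The last condition fails with exponentially small probability, so $\Pr(E)\ge c$ as in the previous proof. The law of $\mathbb S$ restricted to $E$ does not depend on $l$.

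On $E$, the limiting training features take at most four values. They correspond to the hub, the back, the lone leaves and all remaining samples. Hence $\min_f\hat R(f)\le\eta$ for small $\varepsilon$ and $\zeta$.

A test sample at the hidden site of $\mathbb P_l$ has share $w_l$. By Lemma 4, its value is $a=\frac12\sqrt{w_lL}+O(1)$. The filters of all views coincide and $\|\boldsymbol\gamma\|_2^2\ge1/m$. For every $\boldsymbol\gamma$ and $\boldsymbol\mu$, the $2k$ possible fused features of this test sample are therefore at least $c\sqrt J$ apart.

Any $k$ centers leave at least $k$ of these features at distance at least half that separation. For each outcome in $E$, at least half of the distributions thus have $R(\hat f)\ge cJ/n$. Averaging over $l$ yields one $\mathbb P_l$ for which $E$ and this inequality both hold with probability at least $\Pr(E)/2$.

For this $l$, put all weight on the first view. Place four centers at the features with $a=1/2$ and $a=1$ and at the test features of the front and the hidden site. Lemma 4 gives an error of $O(1/n)$ from the back and $O(J/(Ln))$ from the lone leaves. Hence $\inf_fR(f)\le C/n$ on $E$, and the claim follows for large $\Delta$. ∎

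**Remark 2.** A minimizer of $\hat R$ has expected excess error at most $2\operatorname{Gap}(\mathbb P)$, and $\log\Delta\le d\log3$. With the symmetric filter, $Ckd^5\tau_d/\epsilon^2$ samples therefore suffice for excess error $\epsilon$. By Theorem 3, no rule can guarantee excess error below a constant while $C\le n\le\tau_d$. With $\alpha\le1/4$, $Ckd^5/\epsilon^2$ samples suffice.

**Remark 3.** Apply Theorem 3 to a minimizer of $\hat R$. Any high-confidence inequality $R\le\frac\theta{\theta-1}\hat R+r_n$ for GMLKM then needs $r_n\ge c\min(\tau_d,n)/n$, however close the PEP is to one. This remainder is a constant once $d\ge C\log n$. Bounds for independent features with a bounded kernel are not contradicted, because the filter preserves neither independence nor the bound on the kernel.

## 6 Conclusion

The generalization gap of GMLKM is bounded by a degree moment, and its worst case is set by the kissing number. A large eigenvalue proportion does not improve that worst case. Replacing $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ by $\mathbf D^{-1}\mathbf A$, or by any normalization with $\alpha\le1/4$, reduces the required sample size from exponential to polynomial in the dimension at the same computational cost.

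Three points remain open. The two sides of Theorem 2 differ by a factor $\sqrt{kd}\log^2\Delta$. For the excess error of the best rule with the symmetric filter and $n\gg\tau_d$, our bounds leave a gap between $\tau_d/n$ and $\sqrt{\tau_d/n}$. Finally, we have not treated base partitions that are themselves learned from the training sample.
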